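\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\begin{document}

\title{Quantum query complexity of testing the distance to Hurwitz stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons, Serry, Kumari and Liu showed that $\widetilde O(\sqrt n/\nu^2)$ queries to a block-encoding decide whether $A\in\C^{n\times n}$ is Hurwitz stable, provided that $A$ is at distance at least $\nu$ from every matrix with a purely imaginary eigenvalue. We ask whether this square-root dependence on $n$ extends to property testing, where $A$ is either Hurwitz or at operator-norm distance at least $\nu$ from every Hurwitz matrix. For normal matrices it does: the complexity is $\widetilde\Theta(\sqrt n/\nu)$, even with encoding error $\nu/4$.

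For general matrices and inexact encodings, we prove that testing is as hard as learning the whole matrix. Fix any $\kappa\geq4$ and allow encoding error $\nu/\kappa$. Then $\Omega(n^2/\nu)$ queries are necessary for all sufficiently large $n$ and sufficiently small $\nu$, and tomography attains this bound when the number of encoding ancillas is bounded. The same bounds hold for deciding, from an exact encoding, whether the distance to stability is at most $\nu/\kappa$ or at least $\nu$. For the testing problem with an exact encoding, we prove a lower bound of $\widetilde\Omega(\min\{n/\nu,\sqrt n/\nu^{3/2}\})$. Thus non-normality has a polynomial cost even without encoding error; whether this last bound is tight remains open.
\end{abstract}

\section{Introduction}

How much must an unstable linear system $\dot x=Ax$ be altered before it becomes stable? Call $A$ \emph{Hurwitz} if all its eigenvalues have negative real part. The answer is then the \emph{distance to stability}
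\[
 \Delta_A:=\inf\{\norm E: A+E\text{ is Hurwitz}\}.
\]
This quantity arises when a model identified from data turns out to be unstable \cite{ONV,GS}. If $\Delta_A$ exceeds the modelling error, then the true system is unstable too. If $\Delta_A$ is below that error, then the instability may be an artifact of the model.

Fitzsimmons, Serry, Kumari and Liu \cite{FSKL} studied the number of queries to a block-encoding of $A$ needed to decide whether $A$ is Hurwitz. They assume a known lower bound $\nu$ on the imaginary-axis distance
\[
 \omega_A:=\min_{t\in\R}\sigma_{\min}(A-\ii tI).
\]
Under this promise they prove a lower bound $\Omega(\sqrt n/\nu)$, and upper bounds $\widetilde O(\sqrt n/\nu)$ for normal matrices and $\widetilde O(\sqrt n/\nu^2)$ in general. Their algorithms tolerate an encoding error that is a constant fraction of $\nu$. Their hard instances are diagonal, and they ask for stronger lower bounds for non-normal inputs.

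They also observe that $\omega_A$ need not be the distance to the boundary of the Hurwitz set \cite[Section~2]{FSKL}. The two agree when $A$ is Hurwitz, but otherwise one only has $\omega_A\leq\Delta_A$. Their promise therefore excludes both barely stable matrices and many matrices that are far from stable. A test in the usual sense of property testing has to handle both. This leads to our question:
\begin{quote}
\emph{What does it cost to accept every Hurwitz matrix while rejecting every matrix with $\Delta_A\geq\nu$?}
\end{quote}

\subsection{Main results, proof strategy, and scope}

Let $\epsilon$ denote the error of the supplied block-encoding. Table~\ref{tab:main} collects the bounds. Its first two rows follow from standard techniques and serve as a baseline. They show that the $\sqrt n$ dependence survives if the margin is dropped only for unstable inputs, and that it survives in our problem if $A$ is normal.

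Our main result shows that it does not survive in general. Theorem~\ref{thm:inexact} gives an absolute constant $C$ such that, for $\kappa\geq4$, $n\geq\kappa^C$, $\nu\leq\kappa^{-C}$ and $\epsilon=\nu/\kappa$, every test makes at least
\[
 \kappa^{-C}\,n^2/\nu
\]
queries. For fixed $\kappa$, it is therefore optimal to learn the matrix and compute its distance to stability classically. At small constant $\nu$, the complexity rises from $\widetilde\Theta(\sqrt n)$ for normal matrices to $\Theta(n^2)$ for general ones.

For exact encodings, Theorem~\ref{thm:exact} gives the lower bound
\[
 \Omega\left(\frac1{\log^{11}n}\min\left\{\frac n\nu,\ \frac{\sqrt n}{\nu^{3/2}}\right\}\right)
\]
for all $n\geq2$ and $0<\nu\leq1$. At $\nu=1/n$, for example, normal matrices require $\widetilde\Theta(n^{3/2})$ queries and general matrices require $\widetilde\Omega(n^2)$. A bound of the same order applies to algorithms that decide stability with no supplied gap, as in \cite[Problem~1]{FSKL}; see Corollary~\ref{cor:nogap}.

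\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lllll@{}}
\toprule
Accept / reject & Matrices & Error $\epsilon$ & Upper bound & Lower bound\\
\midrule
Hurwitz, $\omega_A\geq\nu$ / not Hurwitz & general & $\leq\nu/4$ & $\widetilde O(\sqrt n/\nu^2)$ & $\Omega(\sqrt n/\nu)$\\
Hurwitz / $\Delta_A\geq\nu$ & normal & $\leq\nu/4$ & $\widetilde O(\sqrt n/\nu)$ & $\Omega(\sqrt n/\nu)$\\
Hurwitz / $\Delta_A\geq\nu$ & general & $\nu/\kappa$ & $O(n^2/\nu)$ & $\Omega(n^2/\nu)$\\
Hurwitz / $\Delta_A\geq\nu$ & general & $0$ & $O(n^2/\nu)$ & $\widetilde\Omega\bigl(\min\{\frac n\nu,\frac{\sqrt n}{\nu^{3/2}}\}\bigr)$\\
\bottomrule
\end{tabular}
\caption{Worst-case query bounds with one encoding ancilla and success probability $2/3$. In the third row $\kappa\geq4$ is fixed, $n\geq\kappa^C$ and $\nu\leq\kappa^{-C}$. The upper bounds are Proposition~\ref{prop:upper}. The first two lower bounds are from \cite[Theorem~1]{FSKL}, and the last two are Theorems~\ref{thm:inexact} and~\ref{thm:exact}.}
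\label{tab:main}
\end{table}

Theorem~\ref{thm:inexact} is proved in two steps. First, we show that $\Omega(m^2)$ queries are needed to distinguish a fixed number of independent random triples $(U_j,V_j,W_j)$ in $\SU(m)$ from triples satisfying $XU_jYV_jZW_j=I$ for common hidden unitaries $X,Y,Z$. Second, we place the triples in a matrix that a small perturbation built from $X,Y,Z$ stabilizes. For independent triples, with high probability, no perturbation up to $\kappa$ times larger does so.

Theorem~\ref{thm:exact} uses a different construction. The matrix has $k$ unstable blocks, each of which can be stabilized by a very weak coupling to one suitable stable block. It is far from stable if only $k-1$ suitable blocks are present, so a test has to count them.

Our hard instances are not required to satisfy $\omega_A\geq\nu$. The results limit how far the promise of \cite{FSKL} can be relaxed, and they make no claim about the optimal power of $\nu$ under that promise.

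Section~\ref{sec:problem} states the problem and the baseline bounds, and Section~\ref{sec:poly} relates query algorithms to polynomials. Sections~\ref{sec:inexact} and~\ref{sec:exact} prove the two lower bounds. Section~\ref{sec:ext} draws consequences, and Section~\ref{sec:concl} lists what remains open.

\subsection{Related work}

\subsubsection{Quantum stability testing and pseudospectra}

The closest work is \cite{FSKL}. To our knowledge, its $\Omega(\sqrt n/\nu)$ bound is the best previous lower bound that applies to our problem. Similar bounds hold for extremal eigenphase estimation \cite{MdW,JW}. Quantum algorithms for non-normal eigenvalues and pseudospectra examine small singular values of the shifts $A-zI$ \cite{ZZHY,YLWL}, and the first row of Table~\ref{tab:main} uses that idea. These singular values determine where a perturbation can place one eigenvalue. The distance $\Delta_A$ depends on whether one perturbation can move all the unstable eigenvalues at once.

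\subsubsection{Nearest stable matrices and output feedback}

Classically, $\omega_A$ can be computed by bisection \cite{Byers}, whereas nearest stable matrices are sought by nonconvex optimization \cite{ONV,GS,NP}. Several related stabilization problems are NP-hard \cite{BT,Lofberg,ACNT}. In particular, Ahmadi \emph{et al.}\ \cite{ACNT} merge many simultaneous stabilization constraints into one plant, as we also do in Section~\ref{sec:inexact}. NP-hardness does not give query lower bounds, since computation between queries is free.

Both constructions use the principle that, near a nilpotent matrix, stability lets the first two coefficients of the characteristic polynomial control the others; see \cite{BO}. The way in which a shift absorbs an eigenvalue in Section~\ref{sec:exact} is familiar from operator approximation theory \cite{Herrero}.

\subsubsection{Quantum query bounds and random unitaries}

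We use the polynomial method \cite{BBCMW,NW}, which She and Yuen \cite{SY} adapted to unitary property testing. The factor $1/\nu$ comes from a truncation argument of the kind used for fractional queries \cite{CGMSY}. Haah \emph{et al.}\ \cite{HKOT} proved that \emph{learning} a unitary to accuracy $\nu$ takes $\Theta(n^2/\nu)$ queries. Their lower bound does not apply to a decision problem. For copies of a quantum state, spectrum estimation is almost as hard as tomography \cite{FOW}.

Our hidden relation is an interleaved product in the sense of Gowers and Viola \cite{GV}, and we analyze it through a low-degree likelihood ratio \cite{KWB}. Pointwise bounds for unitary characters appear in \cite{AGL}. We need a bound on their moments, which we prove directly. The splitting of a highest weight into two halves also appears in \cite{AGL}, and our estimate for sums of inverse dimensions follows \cite{GLM}.

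\section{Problem formulation and access model}\label{sec:problem}

We write $\norm\cdot$ for the operator norm and $\norm\cdot_F$ for the Frobenius norm. Logarithms are natural unless a base is shown, and tildes hide powers of $\log(n/\nu)$. Throughout, $n\geq2$ and $0<\nu\leq1$.

Following \cite{QSVT}, a unitary $U$ on $\C^{2^a}\otimes\C^n$ is a $(1,a,\epsilon)$-block-encoding of $A$ if its upper-left $n\times n$ block is within $\epsilon$ of $A$ in operator norm. The access model is that of \cite{FSKL}. A query applies $U$ or $U^\dagger$, possibly controlled, and all operations independent of $U$ are free.

\begin{problem}[Testing the distance to stability]\label{prob:test}
Given a $(1,a,\epsilon)$-block-encoding of $A\in\C^{n\times n}$, and the promise that $A$ is Hurwitz or $\Delta_A\geq\nu$, determine which is the case with probability at least $2/3$.
\end{problem}

We say that an algorithm \emph{accepts} when it answers ``Hurwitz''. Our lower bounds use $a=1$, and adding idle ancillas extends them to every $a\geq1$.

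The function $\Delta_A$ is $1$-Lipschitz and satisfies $\Delta_{sA}=s\Delta_A$ for $s>0$. If $A$ is not Hurwitz, then
\begin{equation}\label{eq:sandwich}
 \omega_A\leq\Delta_A\leq\max_{\lambda\in\operatorname{spec}(A)}\re\lambda .
\end{equation}
For the first inequality, note that any segment from $A$ to a Hurwitz matrix contains a matrix with an imaginary eigenvalue. For the second, subtract a multiple of $I$. By the first inequality, the diagonal instances of \cite[Theorem~1]{FSKL} are instances of Problem~\ref{prob:test}, which therefore needs $\Omega(\sqrt n/\nu)$ queries.

\begin{proposition}[Baseline upper bounds; proved in Appendix~\ref{app:upper}]\label{prop:upper}
Let $\epsilon\leq\nu/4$.
\begin{enumerate}
\item Problem~\ref{prob:test} can be solved with $O(4^an^2/\nu)$ queries. It can also be solved with $O(n^2\nu^{-1}\log(n/\nu))$ queries, uniformly in $a$.
\item If $A$ is normal, then $O(\sqrt n\,\nu^{-1}\log n)$ queries suffice.
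\item Hurwitz matrices with $\omega_A\geq\nu$ can be distinguished from all non-Hurwitz matrices with $O(\sqrt n\,\nu^{-2}\log(n/\nu))$ queries.
\end{enumerate}
\end{proposition}

\section{From query algorithms to polynomials}\label{sec:poly}

Both lower bounds use the unitary dilation of a contraction,
\[
 \mathcal U(A)=\begin{pmatrix}A&\sqrt{I-AA^\dagger}\\ \sqrt{I-A^\dagger A}&-A^\dagger\end{pmatrix},
\]
which is a $(1,1,0)$-block-encoding of $A$. In its power series in $A$ and $A^\dagger$, the constant term is unitary and the term of degree $j$ has norm at most $\norm A^j$. Estimating differences term by term gives
\begin{equation}\label{eq:dilation}
 \norm{\mathcal U(A)-\mathcal U(B)}\leq(1+3^{-1/2})\norm{A-B}\leq2\norm{A-B}
 \qquad(\norm A,\norm B\leq1/2).
\end{equation}

\begin{lemma}[Weak oracles give low-degree polynomials]\label{lem:poly}
Let $0<\eta\leq1/4$, and let $U(x)=U_0+\sum_{j\geq1}U_j(x)$ be unitary for each $x$ in a set $\mathcal X$ of real vectors. Suppose that $U_0$ is a fixed unitary, that $U_j$ is a matrix polynomial of degree at most $j$, and that $\norm{U_j(x)}\leq\eta^j$ on $\mathcal X$. Then the acceptance probability of an algorithm making $T$ queries to $U(x)$ is, on $\mathcal X$, within $1/100$ of a real polynomial of degree at most $8\eta T+20$.
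\end{lemma}

\begin{proof}
Defer all measurements. Adjoint and controlled queries have expansions obeying the same bounds as that of $U(x)$. Expand each query and group terms by the sum $j$ of their indices. The final state becomes $\sum_j\psi_j(x)$, where $\psi_j$ has degree at most $j$ and
\[
 \sum_j2^j\norm{\psi_j(x)}\leq(1-2\eta)^{-T}\leq2^{4\eta T}.
\]
Dropping the terms with $j>\lceil4\eta T\rceil+9$ changes the state by at most $2^{-9}$. The squared norm of the accepting part of what remains is the required polynomial.
\end{proof}

We next describe two distributions that low-degree polynomials cannot distinguish. Both are on tuples $\g=(g_1,\dots,g_D)$, where $g_j=(U_j,V_j,W_j)\in\SU(m)^3$. Under the \emph{uniform} distribution, all $3D$ unitaries are independent and Haar distributed. Under the \emph{planted} distribution, the $U_j$, the $V_j$ and three further elements $X,Y,Z\in\SU(m)$ are independent and Haar distributed, and the $W_j$ are determined by
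\begin{equation}\label{eq:planted}
 XU_jYV_jZW_j=I\qquad(j=1,\dots,D).
\end{equation}

\begin{proposition}[Proved in Appendix~\ref{app:design}]\label{prop:design}
There is an absolute constant $C_0$ with the following property. Let $D\geq2$ and $m\geq D^{C_0}$. If $p$ is a real polynomial of degree at most $m^2/D^{C_0}$ in the real and imaginary parts of the entries of $\g$, then
\[
 \bigl|\E_{\rm planted}\,p-\E_{\rm uniform}\,p\bigr|\leq\tfrac1{10}\bigl(\E_{\rm uniform}\,p^2\bigr)^{1/2}.
\]
\end{proposition}

\section{Lower complexity bound for inexact block-encodings}\label{sec:inexact}

\begin{theorem}\label{thm:inexact}
There is an absolute constant $C$ with the following property. If $\kappa\geq4$, $n\geq\kappa^C$ and $0<\nu\leq\kappa^{-C}$, then each of the following tasks requires at least $\kappa^{-C}n^2/\nu$ queries.
\begin{enumerate}
\item Solving Problem~\ref{prob:test} with $a=1$ and $\epsilon=\nu/\kappa$.
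\item Distinguishing $\Delta_A\leq\nu/\kappa$ from $\Delta_A\geq\nu$ with probability $2/3$, given a $(1,1,0)$-block-encoding of $A$.
\end{enumerate}
In particular, for fixed $\kappa$, both tasks have query complexity $\Theta(n^2/\nu)$ in this range.
\end{theorem}

Throughout this section, set
\[
 R=\kappa+2,\qquad \sigma=\frac1{50R^5},\qquad D=\lceil C_1R^{11}\rceil,\qquad m=\left\lfloor\frac n{6D}\right\rfloor ,
\]
where $C_1$ is a large absolute constant fixed in Lemma~\ref{lem:uniform}. We take $C$ large enough that $m\geq\max\{7,D^{C_0}\}$.

\subsection{From unitary equations to stabilization constraints}

Let $\zeta=e^{2\pi\ii/3}$ and $\Gamma=\diag(I_m,\zeta I_m,\zeta^2I_m)$. For $g=(U,V,W)$ and $K\in\C^{3m\times3m}$, define
\[
 F(g,K)=\begin{pmatrix}\Gamma&\diag(U,V,W)\\ K&-\Gamma\end{pmatrix}\in\C^{6m\times6m}.
\]
Its six diagonal blocks are the sixth roots of unity times $I_m$. For unitary $U,V,W$ we have $\norm{F(g,K)}\leq1+\max\{1,\norm K\}$. We regard $K$ as a feedback gain shared by all $D$ triples.

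\begin{lemma}[Planted triples]\label{lem:planted}
If \eqref{eq:planted} holds, then there is a unitary $K$ with $F(g_j,K)^6=0$ for every $j$.
\end{lemma}

\begin{proof}
Take
\[
 K=\begin{pmatrix}0&Y&0\\0&0&Z\\-X&0&0\end{pmatrix}.
\]
The nonzero off-diagonal blocks of $F(g_j,K)$ form the cycle $1\to4\to2\to5\to3\to6\to1$. They are unitary, and their product along the cycle is $-U_jYV_jZW_jX=-I$. Conjugation by a block-diagonal unitary turns five of them into $I$ and the last into $-I$, without changing the diagonal blocks. The result is $F_*\otimes I_m$, where $F_*$ is a $6\times6$ matrix with characteristic polynomial $(z^6-1)+1=z^6$.
\end{proof}

\begin{lemma}[Uniform triples]\label{lem:uniform}
A uniform $\g$ has the following property with probability at least $1-e^{-m^2}$. Whenever $\norm K\leq\kappa$ and $\norm{E_1},\dots,\norm{E_D}\leq2\sigma$, at least one of the matrices $F(g_j,K)+E_j$ is not Hurwitz.
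\end{lemma}

\begin{proof}
Let $\phi(z)=z^6+R^4z^2+2R^5z$. If $|z|\leq R$ and $x=\re z\leq0$, then
\[
 \re\phi(z)\leq R^4\bigl(|z|^2+\re z^2+2Rx\bigr)=2R^4x(x+R)\leq0 .
\]
Hence $\tau(F):=\frac1{6m}\re\tr\phi(F)$ is nonpositive for every Hurwitz $F$ with $\norm F\leq R$. All matrices considered in this proof have norm at most $R$. On that ball $\norm{\phi'(F)}\leq10R^5$, so
\begin{equation}\label{eq:lip}
 |\tau(F)-\tau(F')|\leq\frac{10R^5}{\sqrt{6m}}\norm{F-F'}_F\leq10R^5\norm{F-F'} .
\end{equation}

Fix $K$ and put $f_K(\g)=D^{-1}\sum_j\tau(F(g_j,K))$. The function $\tr\phi(F(g,K))$ is a holomorphic polynomial of degree at most $6<m$ in the entries of $g$. Haar measure is invariant under $g\mapsto e^{2\pi\ii/m}g$, so the mean of this polynomial is its value at $g=0$. The matrix $F(0,K)$ is triangular, and each sixth root of unity occurs $m$ times on its diagonal. Therefore $\E f_K=1$.

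We use concentration on products of special unitary groups \cite[Theorem~5.17]{Meckes}. For $m\geq3$, a function that is $L$-Lipschitz in the $\ell_2$-sum of the Frobenius metrics falls below its mean by $u$ with probability at most $e^{-cmu^2/L^2}$, where $c>0$ is absolute. By \eqref{eq:lip}, we may take $L=10R^5/\sqrt{6mD}$ for $f_K$. Thus, for an absolute $c'>0$,
\[
 \Pr(f_K\leq3/4)\leq\exp(-c'm^2D/R^{10}).
\]
The ball $\norm K\leq\kappa$ has real dimension $18m^2$, so it has a $1/(40R^5)$-net in operator norm with at most $(81R^6)^{18m^2}$ points. If $C_1$ is large, then $f_K>3/4$ at all these points with probability at least $1-e^{-m^2}$. On this event, \eqref{eq:lip} gives
\[
 \frac1D\sum_j\tau\bigl(F(g_j,K)+E_j\bigr)\geq\frac34-\frac14-20R^5\sigma=\frac1{10}
\]
for all $K$ and $E_j$ as in the statement. Some term is positive, and the corresponding matrix is not Hurwitz.
\end{proof}

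\subsection{Combining the constraints in one matrix}

We place the $D$ constraints at different frequencies. The next lemma bounds their interaction independently of the dimension.

\begin{lemma}[Frequency separation]\label{lem:decouple}
Let $H=\bigoplus_{j=0}^D\ii jI_{n_j}$, and let $V$ have norm at most $v\leq1/5$ and diagonal blocks $V_{jj}$. There are matrices $L_j$ with $\norm{L_j}\leq2v^2$ such that the spectrum of $H+V$ is the union of the spectra of $\ii jI+V_{jj}+L_j$.
\end{lemma}

\begin{proof}
Fix $j$, and let the index $*$ denote all other blocks. The matrix $H'=H_{**}-\ii jI$ satisfies $\norm{H'^{-1}}\leq1$. The graph of a linear map $Q$ from block $j$ to the other blocks is invariant under $H+V$ exactly when
\[
 Q=H'^{-1}\bigl(QV_{jj}+QV_{j*}Q-V_{*j}-V_{**}Q\bigr).
\]
If $\norm Q\leq2v$, the right-hand side has norm at most $v(1+2v)^2\leq2v$. Brouwer's theorem gives a solution in this ball. On its graph, $H+V$ is similar to $\ii jI+V_{jj}+L_j$ with $L_j=V_{j*}Q$. The $n_j$ eigenvalues so obtained lie within $v+2v^2<1/2$ of $\ii j$. These sets are disjoint for different $j$, so they exhaust the spectrum.
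\end{proof}

Write $\C^n=\C^{n_0}\oplus\bigoplus_{j=1}^D(\C^{3m}\oplus\C^{3m})$, where block $0$ is padding and may be empty. Define isometries $J_1,J_2\colon\C^{3m}\to\C^n$ with orthogonal ranges by
\[
 J_1u=0\oplus\frac1{\sqrt D}\bigoplus_{j=1}^D(u,0),\qquad
 J_2u=0\oplus\frac1{\sqrt D}\bigoplus_{j=1}^D(0,u).
\]
Set
\[
 \theta=\frac{(\sigma/4)^6}{8D^2R^2},\qquad\gamma=\frac{6D\kappa}\sigma,\qquad\alpha=\frac{\theta D}{\gamma^2}.
\]
With $H$ as in Lemma~\ref{lem:decouple}, define
\begin{align*}
 M(\g)&=H+\theta\Bigl(0\oplus\bigoplus_{j=1}^DF(g_j,0)\Bigr)-\theta\sigma I,\\
 S&=I+(\gamma-1)J_1J_1^\dagger+(\gamma^{-1}-1)J_2J_2^\dagger,\qquad B(\g)=SM(\g)S^{-1}.
\end{align*}
The similarity $S$ amplifies one block of any perturbation of $B(\g)$. That block then acts as the common gain $K$.

\begin{lemma}\label{lem:gap}
If \eqref{eq:planted} holds, then some Hurwitz matrix is within $\alpha$ of $B(\g)$. If $\g$ has the property in Lemma~\ref{lem:uniform}, then $\Delta_{B(\g)}\geq\kappa\alpha$.
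\end{lemma}

\begin{proof}
Let $\norm E\leq\kappa\alpha$ and put $K=J_2^\dagger EJ_1/\alpha$, so that $\norm K\leq\kappa$. Both $S-\gamma J_1J_1^\dagger$ and $S^{-1}-\gamma J_2J_2^\dagger$ have norm at most one. Consequently,
\[
 S^{-1}(B(\g)+E)S=M(\g)+\theta DJ_2KJ_1^\dagger+E',\qquad\norm{E'}\leq3\gamma\kappa\alpha=\theta\sigma/2 .
\]
This matrix has the form $H+V$ with $\norm V\leq\theta(3+D\kappa)\leq v:=2\theta DR$. Here $v\leq1/5$ and $2v^2=\theta(\sigma/4)^6$. By Lemma~\ref{lem:decouple}, its spectrum is the union of the spectra of
\begin{equation}\label{eq:slots}
 \ii jI+\theta\bigl(F(g_j,K)-\sigma I+E_j'\bigr),\qquad
 \norm{E_j'}\leq\norm{E'}/\theta+(\sigma/4)^6,
\end{equation}
where $F(g_j,K)$ is replaced by $0$ for $j=0$.

In particular $\norm{-\sigma I+E_j'}\leq2\sigma$. If $\g$ has the property in Lemma~\ref{lem:uniform}, then one of the matrices \eqref{eq:slots} is not Hurwitz, and neither is $B(\g)+E$. This proves the second claim.

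If \eqref{eq:planted} holds, take $K$ from Lemma~\ref{lem:planted} and $E=\alpha J_2KJ_1^\dagger$. Then $\norm E=\alpha$ and $S^{-1}ES=\gamma^2E$, so $E'=0$. Since $F=F(g_j,K)$ satisfies $F^6=0$ and $\norm F\leq2$,
\[
 \norm{(F+E_j')^6}\leq6\cdot3^5(\sigma/4)^6<\sigma^6 .
\]
The same holds for $F=0$. Hence every matrix in \eqref{eq:slots} is Hurwitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Let $A(\g)=\frac\nu{\kappa\alpha}B(\g)$. This matrix is affine in the entries of $\g$, and
\[
 \norm{A(\g)}\leq\eta:=\frac{\nu\gamma^2(D+1)}{\kappa\alpha}\leq\nu\kappa^{O(1)} .
\]
Thus $\eta\leq1/4$ if $C$ is large. Run a $T$-query algorithm for either task on the oracle $\mathcal U(A(\g))$.

For planted $\g$, Lemma~\ref{lem:gap} gives $\Delta_{A(\g)}\leq\nu/\kappa$ and shows that the oracle is a $(1,1,\nu/\kappa)$-block-encoding of a Hurwitz matrix. For uniform $\g$, we have $\Delta_{A(\g)}\geq\nu$ with probability at least $1-e^{-m^2}$. The mean acceptance probabilities therefore differ by at least $1/3-e^{-m^2}$.

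Lemma~\ref{lem:poly} gives a polynomial $p$ of degree at most $8\eta T+20$, with $|p(\g)|\leq1.01$, whose two means differ by more than $0.3$. Proposition~\ref{prop:design} forces
\[
 8\eta T+20>\frac{m^2}{D^{C_0}}\geq\frac{n^2}{144D^{C_0+2}} .
\]
Since $D$ and $\eta/\nu$ are at most $\kappa^{O(1)}$, we obtain $T\geq\kappa^{-C}n^2/\nu$ for large $C$. The matching upper bound is item~1 of Proposition~\ref{prop:upper}, whose proof also solves the second task.
\end{proof}

The eigenvalues of $A(\g)$ do not depend on $\g$, because $M(\g)$ is triangular with a fixed diagonal. The lower bound therefore holds even if the spectrum of the encoded block is supplied for free.

\section{Lower complexity bound for exact block-encodings}\label{sec:exact}

In Section~\ref{sec:inexact}, the encoding error conceals the stabilizing perturbation. With an exact encoding of a Hurwitz matrix, that perturbation is part of the oracle. We now make it too small to detect.

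\begin{theorem}\label{thm:exact}
For $n\geq2$ and $0<\nu\leq1$, Problem~\ref{prob:test} with $a=1$ and $\epsilon=0$ requires
\[
 \Omega\left(\frac1{\log^{11}n}\min\left\{\frac n\nu,\ \frac{\sqrt n}{\nu^{3/2}}\right\}\right)
\]
queries.
\end{theorem}

Let $\ell=\lceil\log_2n\rceil$. If $n$ is bounded or $1/\nu<24\ell^7$, the claim follows from the bound $\Omega(\sqrt n/\nu)$ in Section~\ref{sec:problem}. We therefore assume that $n$ is large and $1/\nu\geq24\ell^7$. Put
\[
 k=\left\lfloor\min\left\{\frac n{2\ell^4},\frac1{24\nu\ell^7}\right\}\right\rfloor,\qquad
 N=\left\lfloor\frac n{2\ell}\right\rfloor,\qquad b=1-\ell^{-2},\qquad\delta=\frac1{k\ell^7},
\]
so that $1\leq k\leq N/2$. Let $\mathcal D$ be the closed disc $|z|\leq1+\ell^{-3}$. All implied constants below are absolute.

\subsection{The hard family}

\begin{lemma}[A block that absorbs one eigenvalue]\label{lem:absorb}
There is a matrix $G$ of size $\ell^4-1$, with $\norm G\leq1$, such that $(-b)\oplus G$ is within $2e^{-\ell^2/2}$ of a nilpotent matrix.
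\end{lemma}

\begin{proof}
Let $q=\ell^4$, let $J$ be the nilpotent upper shift on $\C^q$, and let $u$ be the unit vector proportional to $(1,-b,\dots,(-b)^{q-1})$. Then $\norm{Ju+bu}\leq b^q$. In an orthonormal basis starting with $u$,
\[
 J=\begin{pmatrix}-b+c&w^\dagger\\ f&G\end{pmatrix},\qquad|c|,\norm f\leq b^q,\qquad\norm w,\norm G\leq1 .
\]
After conjugation by $\diag(b^{q/2},I)$, both off-diagonal blocks have norm at most $b^{q/2}\leq e^{-\ell^2/2}$.
\end{proof}

Each input bit is stored in a block whose eigenvalues are very sensitive to one entry. For $x\in\{0,1\}$, let $Z_x$ be the $\ell\times\ell$ unitary with ones on the superdiagonal and $2x-1$ in position $(\ell,1)$. Define
\[
 Y_x=-2I+(2-b)Z_x,\qquad\Sigma=\diag\bigl(k^{-(i-1)/(\ell-1)}\bigr)_{i=1}^\ell,\qquad X_x=\Sigma Y_x\Sigma^{-1}.
\]
This conjugation multiplies the superdiagonal by $k^{1/(\ell-1)}\leq2$ and divides the corner entry by $k$. Since $Y_x$ is normal,
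\begin{equation}\label{eq:bit}
 \norm{X_x}\leq5,\qquad\norm{X_1-X_0}\leq\frac3k,\qquad
 \norm{(zI-X_x)^{-1}}\leq\frac k{\operatorname{dist}(z,\operatorname{spec}X_x)} .
\end{equation}
The eigenvalues are $-2+(2-b)e^{\ii\vartheta}$ with $e^{\ii\ell\vartheta}=2x-1$, and all have negative real part. Their squared moduli are $b^2+4(2-b)(1-\cos\vartheta)$, which is at least $1+6\ell^{-2}$ unless $e^{\ii\vartheta}=1$. Thus $X_1$ has the simple eigenvalue $-b\in\mathcal D$. Every other eigenvalue of $X_0$ or $X_1$ is at distance at least $\ell^{-2}$ from $\mathcal D$.

For $x\in\{0,1\}^N$, with Hamming weight $|x|$, define the $n\times n$ matrix
\[
 B_x=\Bigl(\bigoplus_{i=1}^NX_{x_i}\Bigr)\oplus(-2I)\oplus G^{\oplus k},
\]
where $-2I$ is padding.

Suppose that $|x|=k$, and pair each copy of $X_1$ with a copy of $G$. Apply Lemma~\ref{lem:absorb} to the eigenvalue $-b$ of $Y_1$, and conjugate by $\Sigma\oplus I$. This gives a matrix $B_x'$ with
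\begin{equation}\label{eq:near}
 \norm{B_x'-B_x}\leq\xi:=2ke^{-\ell^2/2},
\end{equation}
whose eigenvalues in $\mathcal D$ are all zero and whose other eigenvalues have negative real part. In particular, $B_x'-\xi I$ is Hurwitz.

\subsection{One missing block cannot be compensated}

To bound the distance to stability when $|x|=k-1$, we sum a test function over the eigenvalues in $\mathcal D$. The function must be nearly constant around the sensitive eigenvalue $-b$.

\begin{lemma}[Test function; proved in Appendix~\ref{app:psi}]\label{lem:psi}
For large $\ell$, there is a function $\psi$, holomorphic near $\mathcal D$, with the following properties.
\begin{enumerate}
\item $\psi(0)=0$, $\psi(-b)=-1+O(1/\ell)$, and $|\psi'|=O(1)$ on $\mathcal D$.
\item $\re\psi(z)\leq0$ whenever $z\in\mathcal D$ and $\re z\leq0$.
\item $|\psi'(z)|\leq2^{-\ell}$ whenever $|z+b|\leq\ell^{-2}/2$.
\end{enumerate}
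\end{lemma}

Let $\Psi(B)$ be the sum of $\psi(\lambda)$ over the eigenvalues $\lambda\in\mathcal D$ of $B$, counted with multiplicity. By item~2, every Hurwitz matrix has $\re\Psi(B)\leq0$.

\begin{lemma}\label{lem:robust}
If $|x|\leq k$ and $\norm E\leq\delta$, then $\Psi(B_x+E)=\Psi(B_x)+O(\ell^{-3})$.
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projector onto the blocks $G^{\oplus k}$, let $P=I-Q$, and write $\mathcal R_E(z)=(zI-B_x-E)^{-1}$. On $\partial\mathcal D$, \eqref{eq:bit} and $\norm G\leq1$ give $\norm{\mathcal R_0}\leq k\ell^3$ and $\norm{Q\mathcal R_0}=\norm{\mathcal R_0Q}\leq\ell^3$. For $\norm E\leq\delta$, the Neumann series then gives
\begin{equation}\label{eq:res}
 \norm{\mathcal R_E}\leq2k\ell^3,\qquad\norm{Q\mathcal R_E},\norm{\mathcal R_EQ}\leq2\ell^3\qquad\text{on }\partial\mathcal D .
\end{equation}
No eigenvalue of $B_x+tE$, $0\leq t\leq1$, meets $\partial\mathcal D$. The number of eigenvalues inside is therefore $|x|+k(\ell^4-1)\leq k\ell^4$. Hence
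\[
 \Phi(E):=\frac1{2\pi\ii}\oint_{\partial\mathcal D}\psi'(z)\mathcal R_E(z)\,dz
\]
has rank at most $k\ell^4$. Differentiating $\Psi(B_x+tE)=\frac1{2\pi\ii}\oint\psi\tr\mathcal R_{tE}\,dz$ and integrating by parts yields
\[
 \frac d{dt}\Psi(B_x+tE)=\tr\bigl(E\,\Phi(tE)\bigr).
\]
Since $\delta k\ell^4=\ell^{-3}$, it suffices to prove that $\norm{\Phi(E)}=O(1)$ whenever $\norm E\leq\delta$.

By the resolvent identity and \eqref{eq:res}, on $\partial\mathcal D$ we have
\[
 \norm{\mathcal R_E-\mathcal R_{PEP}}=\norm{\mathcal R_{PEP}(QE+PEQ)\mathcal R_E}\leq8\delta k\ell^6=8/\ell .
\]
It remains to bound $\Phi(PEP)$, which is block diagonal with respect to $P$ and $Q$. Its $Q$-block is $\psi'(G)^{\oplus k}$. By von Neumann's inequality, this block has norm at most $\max_{|z|\leq1}|\psi'(z)|=O(1)$.

For the $P$-block, consider $z\in\mathcal D$ with $|z+b|\geq\ell^{-2}/2$. By \eqref{eq:bit}, the resolvent of this block has norm at most $2k\ell^2$ before the perturbation, and hence at most $4k\ell^2$ after it. We may therefore move the contour to the circle $|z+b|=\ell^{-2}/2$. Item~3 of Lemma~\ref{lem:psi} bounds the resulting integral by $2k2^{-\ell}\leq2$.
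\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $|x|=k$ and $|y|=k-1$. Since $\Psi(B_x')=0$ and $\xi\leq\delta$, Lemma~\ref{lem:robust} gives $\Psi(B_x)=O(\ell^{-3})$. Inside $\mathcal D$, the spectrum of $B_y$ is that of $B_x$ with one copy of $-b$ removed. Thus, for every $\norm E\leq\delta$,
\[
 \Psi(B_y+E)=\Psi(B_x)-\psi(-b)+O(\ell^{-3})=1+O(1/\ell).
\]
So $B_y+E$ is not Hurwitz, and $\Delta_{B_y}\geq\delta$.

Let $s=\nu/\delta\leq1/24$ and $A_x=sB_x$ for all $x\in\{0,1\}^N$. Consider a $T$-query algorithm for Problem~\ref{prob:test}. We may assume $T\leq n/\nu$. If $|x|=k-1$, then $\Delta_{A_x}\geq\nu$, so the algorithm accepts $\mathcal U(A_x)$ with probability at most $1/3$.

If $|x|=k$, it accepts the exact encoding $\mathcal U(s(B_x'-\xi I))$ of a Hurwitz matrix with probability at least $2/3$. By \eqref{eq:dilation} and \eqref{eq:near}, replacing this oracle by $\mathcal U(A_x)$ changes the probability by at most
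\[
 8Ts\xi\leq16nk^2\ell^7e^{-\ell^2/2}=o(1).
\]

Up to a permutation of coordinates, $\mathcal U$ respects direct sums. Hence $\mathcal U(A_x)-\mathcal U(A_0)$ is linear in $x\in\{0,1\}^N$. By \eqref{eq:dilation} and \eqref{eq:bit}, its norm is at most $6s/k=6\nu\ell^7\leq1/4$. Lemma~\ref{lem:poly} now gives a polynomial of degree at most $48\nu\ell^7T+20$ that lies in $[-0.4,1.4]$ on the cube, is at most $0.4$ at weight $k-1$, and is at least $0.6$ at weight $k$.

For $1\leq k\leq N/2$, every such polynomial has degree $\Omega(\sqrt{kN})$ \cite[Theorem~1.1]{NW}. Therefore $T=\Omega(\sqrt{kN}/(\nu\ell^7))$. Substituting $N=\Omega(n/\ell)$ and $k=\Omega(\min\{n,1/\nu\}/\ell^7)$ proves the theorem.
\end{proof}

\section{Parameter dependence and extensions}\label{sec:ext}

\subsection{Approximating the distance to stability}

\begin{corollary}\label{cor:approx}
Fix $c>1$. For all sufficiently large $n$ and sufficiently small $\nu$, estimating $\max\{\Delta_A,\nu\}$ within a factor $c$ from a $(1,1,0)$-block-encoding, with success probability $2/3$, has query complexity $\Theta(n^2/\nu)$. The implied constants depend on $c$.
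\end{corollary}

\begin{proof}
Such an estimate distinguishes $\Delta_A\leq\nu$ from $\Delta_A\geq4c^2\nu$, so Theorem~\ref{thm:inexact} applies with $\kappa=4c^2$. Conversely, it suffices to learn $A$ to accuracy $(1-1/c)\nu$ as in Appendix~\ref{app:upper}.
\end{proof}

The losses in Theorem~\ref{thm:inexact} are polynomial in $\kappa$. Thus $n^{2-o(1)}/\nu$ queries remain necessary when $\kappa=n^{o(1)}$ and $\nu\leq\kappa^{-C}$.

\subsection{Deciding stability without a known gap}

In \cite[Problem~1]{FSKL}, the input has no purely imaginary eigenvalues, but no gap is supplied. An algorithm for that problem must decide for itself when to stop. One might hope that it could stop after $\widetilde O(\sqrt n/\Delta_A)$ queries on unstable inputs. Theorem~\ref{thm:exact} rules this out.

\begin{corollary}\label{cor:nogap}
Suppose that an algorithm decides whether $A$ is Hurwitz, with probability at least $9/10$, from every $(1,1,0)$-block-encoding of every $A\in\C^{n\times n}$ without purely imaginary eigenvalues. Then for each $0<\nu\leq1/2$ there is such an input with $\Delta_A\geq\nu$ on which its expected number of queries is $\Omega(\min\{n/\nu,\sqrt n/\nu^{3/2}\}/\log^{11}n)$.
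\end{corollary}

\begin{proof}
Suppose that the expectation is at most $T$ on all these inputs. Stop the algorithm and accept if it attempts more than $5T$ queries. Hurwitz inputs are still accepted with probability at least $9/10$. By Markov's inequality, admissible inputs with $\Delta_A\geq\nu$ are accepted with probability at most $1/10+1/5<1/3$.

Admissible oracles are dense among unitaries, since one can first make the encoded block invertible and then multiply by a generic phase. By continuity, the second bound extends to every exact encoding with $\Delta_A\geq2\nu$. Now apply Theorem~\ref{thm:exact} with $2\nu$ in place of $\nu$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The square-root dependence on dimension in \cite{FSKL} relies on the margin promised for stable inputs. Suppose that all Hurwitz matrices must be accepted and that the encoding error is a fixed fraction of $\nu$, at most one quarter. Then, for large $n$, small $\nu$ and boundedly many ancillas, testing costs $\Theta(n^2/\nu)$ queries, compared with $\widetilde\Theta(\sqrt n/\nu)$ for normal matrices. A polynomial separation between the two classes persists for exact encodings.

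The exact case is not settled. Its complexity lies between $\widetilde\Omega(\min\{n/\nu,\sqrt n/\nu^{3/2}\})$ and $O(n^2/\nu)$. In particular, we do not know whether $\widetilde O(\sqrt n)$ queries to an exact encoding suffice for every constant $\nu$.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $\widetilde A$ be the encoded block of $U$, so that $\norm{\widetilde A-A}\leq\nu/4$.

For item~1, we use \cite[Theorem~1.1 and Proposition~1.6]{HKOT}: a unitary of dimension $d$ can be learned up to a global phase, to operator-norm error $u$, with $O(d^2/u)$ queries and any fixed success probability below one. Apply this to the controlled oracle $I\oplus U$, whose known block fixes the phase. Taking $u$ to be a small multiple of $\nu$, we obtain $\widehat A$ with $\norm{\widehat A-\widetilde A}<\nu/4$. Accept exactly when $\Delta_{\widehat A}<\nu/2$. This distinguishes $\Delta_{\widetilde A}\leq\nu/4$ from $\Delta_{\widetilde A}\geq3\nu/4$, which suffices.

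To remove the dependence on $a$, learn $I\oplus e^{\ii L}$ instead, where $L=\left(\begin{smallmatrix}0&\widetilde A\\ \widetilde A^\dagger&0\end{smallmatrix}\right)$. Hamiltonian simulation \cite{QSVT} implements each call to error a small multiple of $\nu/n^2$ with $O(\log(n/\nu))$ queries. Since $\norm{e^{\ii L}-I}\leq2\sin(1/2)<1$, the power series of the logarithm recovers $L$ with a constant-factor loss of accuracy.

Items~2 and~3 use the following test. Given an exact normalized encoding of $M\in\C^{d\times d}$, one can distinguish $\sigma_{\min}(M)\leq u$ from $\sigma_{\min}(M)\geq u+v$ with $O(\sqrt d\,v^{-1}\log d)$ queries. Indeed, apply to the singular values a polynomial that approximates $1$ below $u$ and $0$ above $u+v$, with error $1/(4\sqrt d)$ \cite[Lemma~29]{QSVT}. On a maximally entangled state, the success amplitude is at least $3/(4\sqrt d)$ in the first case and at most $1/(4\sqrt d)$ in the second. Amplitude estimation separates these cases, as in \cite[Theorem~3]{FSKL}.

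For item~2, let $L=(\widetilde A+\widetilde A^\dagger)/2$. If $A$ is normal and Hurwitz, then $\lambda_{\max}(L)\leq\nu/4$. If $\Delta_A\geq\nu$, then $\lambda_{\max}(L)\geq3\nu/4$ by \eqref{eq:sandwich}. Apply the test to $M=(I-L)/2$.

For item~3, take a $\nu/4$-net of $\{|z|\leq2,\ \re z\geq0\}$ with $O(\nu^{-2})$ points, and let $M=\bigoplus_z(\widetilde A-zI)/3$. If $A$ is Hurwitz with $\omega_A\geq\nu$, the maximum principle gives $\norm{(zI-A)^{-1}}\leq1/\nu$ on the closed right half-plane, so $\sigma_{\min}(M)\geq\nu/4$. If $A$ is not Hurwitz, it has an eigenvalue within $\nu/4$ of the net, so $\sigma_{\min}(M)\leq\nu/6$. Apply the test with $d=O(n/\nu^2)$. \qed

\section{Proof of Proposition~\ref{prop:design}}\label{app:design}

We use the standard representation theory of $\SU(m)$; see \cite{FH}. Irreducible representations $\rho_\lambda$ are indexed by integer vectors $\lambda_1\geq\dots\geq\lambda_m$, modulo constant vectors. Write $\chi_\lambda$ for the character and $d_\lambda$ for the dimension. Weyl's formula
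\begin{equation}\label{eq:weyl}
 d_\lambda=\prod_{i<j}\Bigl(1+\frac{\lambda_i-\lambda_j}{j-i}\Bigr)
\end{equation}
shows that $d_{\lambda+\mu}\geq d_\lambda$ for any two such vectors. In this appendix, $\norm\cdot_q$ is the $L^q$ norm for Haar probability measure.

Let $t=\lfloor m^2/D^{C_0}\rfloor$. Let $\mathcal I$ be the set of irreducibles occurring in tensor products of at most $t$ factors, each of which is $\C^m$ or its dual. This finite set contains the trivial representation and is closed under duality. On $\SU(m)$, every polynomial of degree at most $t$ is a linear combination of matrix coefficients of members of $\mathcal I$.

\subsection{Two estimates on characters}

\begin{lemma}\label{lem:moment}
If $C_0$ is large enough, then $\norm{\chi_\lambda}_{2D}\leq d_\lambda^{1/6}$ for every $\lambda\in\mathcal I$.
\end{lemma}

\begin{proof}
For a representation $\rho$ and a positive integer $q$, the number $\norm{\chi_\rho}_{2q}^{2q}$ is the sum of the squared multiplicities of the irreducibles in $\rho^{\otimes q}$. It can only increase when $\rho$ is enlarged. It is also at most the square of the number of irreducible summands of $\rho^{\otimes q}$.

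\emph{Reduction to symmetric and exterior powers.}
We can choose the vector $\lambda$ with $\sum_i|\lambda_i|\leq t$. Subtracting a median entry does not increase this sum, so we may also assume that at most $m/2$ entries are positive and at most $m/2$ are negative. Let $\mu^+$ and $\mu^-$ be the partitions formed by the moduli of these two sets of entries. Then $\lambda$ is the sum of the highest weights of $\rho_{\mu^+}$ and $\rho_{\mu^-}^*$. Hence $\rho_\lambda\subseteq\rho_{\mu^+}\otimes\rho_{\mu^-}^*$ and $d_\lambda\geq d_{\mu^\pm}$.

Let $\mu$ be one of these partitions. An empty partition contributes the trivial representation and can be ignored. Let $r\geq1$ be the side of the largest square in the diagram of $\mu$, and let $b_i$ be the height of column $i$. Then $r\leq\sqrt t$. For $i\leq r$ we have $\mu_i\geq r$ and $r\leq b_i\leq m/2$, and for $j>r$ we have $\mu_j\leq r$. Build the diagram by adding its first $r$ rows and then the remainders of its first $r$ columns. Pieri's rules give
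\[
 \rho_\mu\subseteq\mathcal S\otimes\mathcal E,\qquad
 \mathcal S=\bigotimes_{i\leq r}\operatorname{Sym}^{\mu_i}\C^m,\qquad
 \mathcal E=\bigotimes_{i\leq r}{\textstyle\bigwedge}^{b_i-r}\C^m .
\]
Put $q=4D$. By H\"older's inequality for the four factors coming from $\mu^+$ and $\mu^-$, it suffices to prove
\begin{equation}\label{eq:goal}
 \norm{\chi_{\mathcal S}}_{2q}\,\norm{\chi_{\mathcal E}}_{2q}\leq d_\mu^{1/12}.
\end{equation}
Set
\[
 s=qr,\qquad w(u)=s\log(1+u/s),\qquad h=\log\frac m{4s}.
\]
Since $r\leq mD^{-C_0/2}$, we have $h\geq612\log(1+q)$ for large $C_0$. In particular $s\leq m/4$.

\emph{Upper bound on the moments.}
The representation $\mathcal S^{\otimes q}$ is a product of $s$ symmetric powers. By Pieri's rule, its summands are indexed by sequences of $s$ horizontal strips, all lying in the first $s$ rows. A strip with $u$ boxes is determined by the number of its boxes in each row, so there are at most $\binom{u+s}s$ choices for it. The same argument applies to $\mathcal E^{\otimes q}$, with vertical strips and columns. Therefore
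\[
 \norm{\chi_{\mathcal S}}_{2q}\leq\prod_{i\leq r}\binom{\mu_i+s}s,\qquad
 \norm{\chi_{\mathcal E}}_{2q}\leq\prod_{i\leq r}\binom{b_i+s}s .
\]
Now $\log\binom{u+s}s\leq w(u)+u\log(1+s/u)$. If $u\geq s$, the last term is at most $s\leq w(u)/\log2$. If $r\leq u<s$, it is at most $u\log(1+q)$, and $u\leq w(u)/\log2$. In both cases the sum is at most $3w(u)\log(1+q)$. Thus
\begin{equation}\label{eq:momentupper}
 \log\bigl(\norm{\chi_{\mathcal S}}_{2q}\norm{\chi_{\mathcal E}}_{2q}\bigr)\leq3\log(1+q)\sum_{i\leq r}\bigl(w(\mu_i)+w(b_i)\bigr).
\end{equation}

\emph{Lower bound on the dimension from rows.}
Keep only the factors of \eqref{eq:weyl} with $i\leq r$ and $s<j\leq m$. Each is at least $1+(\mu_i-r)/j$. Also $\log(1+u/j)\geq w(u)/j$ for $j\geq s$, and $\sum_{s<j\leq m}1/j\geq h$. Hence
\begin{equation}\label{eq:rows}
 \log d_\mu\geq h\sum_{i\leq r}w(\mu_i-r).
\end{equation}

\emph{Lower bound on the dimension from columns.}
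Let $\beta$ consist of the first $r$ columns of $\mu$. Since $\mu-\beta$ is nonincreasing, $d_\mu\geq d_\beta$. In the hook-content formula for $d_\beta$, the box in row $j$ and column $i$ contributes at least $(m-j)/(b_i+r-j)\geq m/(b_i+r)$. Therefore
\begin{equation}\label{eq:cols}
 \log d_\mu\geq\sum_{i\leq r}b_i\log\frac m{b_i+r}\geq\frac h8\sum_{i\leq r}w(b_i).
\end{equation}
We check the last inequality term by term. If $b_i\leq\sqrt{ms}$, then $\log\frac m{b_i+r}\geq\log\frac m{2b_i}\geq h/2$ and $b_i\geq w(b_i)$. Otherwise put $x=b_i/s>\sqrt{m/s}$. Since $\log(1+x)\leq\sqrt x$,
\[
 \frac{b_i}{w(b_i)}=\frac x{\log(1+x)}\geq\log(1+x)\geq\frac h2,
 \qquad\text{and}\qquad\log\frac m{b_i+r}\geq\log\frac43>\frac14 .
\]

Finally, $w$ is increasing and subadditive, so $w(\mu_i)\leq w(\mu_i-r)+w(b_i)$. By \eqref{eq:rows} and \eqref{eq:cols}, the sum in \eqref{eq:momentupper} is at most $17h^{-1}\log d_\mu$. Since $51\log(1+q)/h\leq1/12$, this proves \eqref{eq:goal}.
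\end{proof}

\begin{lemma}\label{lem:zeta}
For large $m$, the sum of $d_\lambda^{-1/2}$ over all irreducibles of $\SU(m)$ is $1+O(m^{-1/6})$.
\end{lemma}

\begin{proof}
Put $c_k=1+\lambda_k-\lambda_{k+1}$ for $1\leq k<m$. These numbers range independently over the positive integers. The $(i,j)$ factor in \eqref{eq:weyl} is the arithmetic mean of $c_i,\dots,c_{j-1}$, and so is at least their geometric mean. Hence $d_\lambda\geq\prod_kc_k^{v_k}$, where $v_k$ is the sum of the reciprocal lengths of the subintervals of $\{1,\dots,m-1\}$ containing $k$.

There is at least one such interval of each length, so $v_k\geq\log m$. There are $l$ of length $l$ whenever $l\leq k':=\min\{k,m-k\}$, so $v_k\geq k'$. For large $m$ it follows that
\[
 \sum_{c\geq2}c^{-v_k/2}\leq3\cdot2^{-v_k/2}\leq3\cdot2^{-k'/4}m^{-1/6}.
\]
Adding the term $c=1$ and multiplying over $k$ proves the claim.
\end{proof}

\subsection{The low-degree likelihood ratio}

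Let $\mathcal K=\sum_{\lambda\in\mathcal I}d_\lambda\chi_\lambda$. By Schur orthogonality,
\[
 \int f(W)\,\mathcal K(W_0W)\,dW=f(W_0^{-1})
\]
for every $W_0\in\SU(m)$ and every polynomial $f$ of degree at most $t$. Applying this in each variable $W_j$ gives $\E_{\rm planted}\,p=\E_{\rm uniform}\,p\mathcal L$, where
\[
 \mathcal L(\g)=\E_{X,Y,Z}\prod_{j=1}^D\mathcal K(XU_jYV_jZW_j).
\]

For $\bl=(\lambda^{(1)},\dots,\lambda^{(D)})\in\mathcal I^D$, let $\rho_{\bl}$ be the corresponding irreducible representation of $\SU(m)^D$, of dimension $d_{\bl}=\prod_jd_{\lambda^{(j)}}$. The operator $\Pi_{\bl}=\E_X\rho_{\bl}(X,\dots,X)$ is an orthogonal projector. By H\"older's inequality and Lemma~\ref{lem:moment}, its rank is
\[
 r_{\bl}=\E_X\prod_j\chi_{\lambda^{(j)}}(X)\leq\prod_j\norm{\chi_{\lambda^{(j)}}}_{D}\leq d_{\bl}^{1/6}.
\]
Write $\mathbf U=(U_1,\dots,U_D)$, and similarly for $\mathbf V$ and $\mathbf W$. Averaging independently over $X$, $Y$ and $Z$ gives
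\[
 \mathcal L(\g)=\sum_{\bl\in\mathcal I^D}d_{\bl}\tr\bigl(\Pi_{\bl}\,\rho_{\bl}(\mathbf U)\,\Pi_{\bl}\,\rho_{\bl}(\mathbf V)\,\Pi_{\bl}\,\rho_{\bl}(\mathbf W)\bigr).
\]
In an orthonormal basis adapted to $\Pi_{\bl}$, the trace is the sum of the $r_{\bl}^3$ functions
\[
 \rho_{\bl}(\mathbf U)_{ij}\,\rho_{\bl}(\mathbf V)_{jk}\,\rho_{\bl}(\mathbf W)_{ki},\qquad1\leq i,j,k\leq r_{\bl}.
\]
Under the uniform distribution, these functions are orthogonal for distinct $(\bl,i,j,k)$, and each has squared norm $d_{\bl}^{-3}$. The trivial $\bl$ contributes the constant $1$. Hence Lemma~\ref{lem:zeta} gives
\[
 \norm{\mathcal L-1}_2^2=\sum_{\bl\text{ nontrivial}}\frac{r_{\bl}^3}{d_{\bl}}
 \leq\Bigl(\sum_\lambda d_\lambda^{-1/2}\Bigr)^D-1\leq\exp\bigl(O(Dm^{-1/6})\bigr)-1 .
\]
This is at most $1/100$ when $m\geq D^{C_0}$ and $C_0$ is large. The Cauchy--Schwarz inequality, applied to $\E_{\rm uniform}\,p(\mathcal L-1)$, completes the proof. \qed

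\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

Define $\psi$ by
\[
 \psi(0)=0,\qquad\psi'(z)=2(1+z)\beta(z)^\ell,\qquad\beta(z)=\frac{z+b}{1+bz}.
\]
On $\mathcal D$ we have $|1+bz|\geq\ell^{-2}/2$. Hence $\psi$ is holomorphic near $\mathcal D$, and
\[
 |\beta(z)|^2=1+\frac{(1-b^2)(|z|^2-1)}{|1+bz|^2}\leq1+\frac{24}\ell .
\]
Thus $|\beta|^j\leq e^{12}$ for $0\leq j\leq\ell$, and $|\beta^\ell-1|\leq e^{12}\ell\,|\beta-1|$. Moreover,
\[
 \beta(z)-1=\frac{\ell^{-2}(z-1)}{1+bz},\qquad|1+z|\leq|1+bz|+2\ell^{-2}\leq5|1+bz| .
\]
It follows that $f(z):=\psi'(z)-2(1+z)$ is $O(1/\ell)$ on $\mathcal D$. The value $f(0)$ is real, and Schwarz's lemma gives $|f(z)-f(0)|=O(|z|/\ell)$. Integrating,
\[
 \psi(z)=(2+f(0))z+z^2+O(|z|^2/\ell).
\]
This proves item~1. For $z=x+\ii y\in\mathcal D$ with $x\leq0$, it also gives
\[
 \re\psi(z)\leq-\bigl(2-O(1/\ell)\bigr)|x|+\bigl(1+O(1/\ell)\bigr)x^2-\bigl(1-O(1/\ell)\bigr)y^2\leq0
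\]
for large $\ell$, since $|x|\leq1+\ell^{-3}$. This is item~2.

Finally, suppose that $|z+b|\leq\ell^{-2}/2$. Then $|1+bz|\geq1-b^2-\ell^{-2}/2\geq\ell^{-2}$, so $|\beta(z)|\leq1/2$. Since $2|1+z|\leq3\ell^{-2}\leq1$, item~3 follows. \qed

\end{document}
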